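# What a Sensor Learns from Its Own Weight: Identifiability of the Network under BWGossip and Asynchronous Push-Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Sum-Weight averaging algorithm, each sensor maintains a weight that serves only to normalize its estimate. We ask what one sensor can learn about the network by watching this number. Consider BWGossip or asynchronous Push-Sum, run in exact arithmetic with Poisson clocks on a finite strongly connected directed graph. We show that the trajectory of a single weight almost surely determines the graph, the position of the observer and all the clock rates, up to relabeling. The graph is also determined when BWGossip runs over randomly failing links whose state is known to the sender. These results come with no bound on the observation time. For the number of sensors, we give an explicit formula and an estimator, which needs only polynomial time for BWGossip with unit rates on undirected graphs. The sum of the measurements can thus be estimated with no triggering sensor and no extra message.

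## I. Introduction

Gossip algorithms let sensors average their measurements without knowing the links of the network, or even its size. When no feedback is available, the usual solution is the Sum-Weight scheme [2], [3]. Each sensor holds a sum and a weight, shares both in the same proportions, and takes their ratio as its estimate.

Iutzeler, Ciblat and Hachem [1] bounded the convergence speed of this scheme and introduced its broadcast version, BWGossip. The exact almost sure rate was later identified in [4]. In these analyses, the weight is a denominator to be kept away from zero. However, two remarks in [1, Sec. IV] suggest reading it as a source of information. First, the weight tells a sensor how active it has been. Second, computing a sum requires either the number of sensors, which may be unknown, or a distinguished sensor that triggers the computation.

This leads to our question: *how much of the network can be recovered from the weight of one sensor?* One might expect very little. The weight does not depend on the measurements and carries no identifier. On any regular undirected graph, synchronous broadcasts leave all weights equal to 1, and BWGossip with identical clocks leaves their expectations equal to 1. Moreover, random walks and noisy voter models observed at one vertex are known to confuse different graphs [6], [7].

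We prove that the fluctuations of one weight determine the whole network, for BWGossip and asynchronous Push-Sum with Poisson clocks on any finite strongly connected graph. No genericity or asymmetry of the graph is needed. The proof uses exact linear relations between successive values of the weight, and it gives no practical reconstruction time. We therefore also give a quantitative result for the number of sensors.

Section II describes the model. Section III proves the identifiability results. Section IV derives estimators of the size, the sum and the graph. Section V discusses earlier work, and Section VI concludes.

## II. Model and Assumptions

### A. Network model

Let $V$ be a set of $N\ge2$ sensors. An *action* is a pair $a=(i,R)$ made of a sender $i$ and a nonempty set of receivers $R\subseteq V\setminus\{i\}$. Put $D_a=|R|+1$. When $a$ is played, the sender forms the *packet* $m=w_i/D_a$, and the weights are updated by

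$$w_i\leftarrow m,\qquad w_j\leftarrow w_j+m\quad(j\in R).\tag{1}$$

The sums $s_i$ follow the same rule and start from the measurements $x_i(0)$. The weights start from $\mathbf w(0)=\mathbf 1$.

We write (1) as $\mathbf w^{\mathrm T}\leftarrow\mathbf w^{\mathrm T}\mathbf K_a$. The matrix $\mathbf K_a$ is row-stochastic, has a positive diagonal, and differs from $\mathbf I$ only in row $i$. It satisfies

$$\det\mathbf K_a=1/D_a,\qquad(\mathbf K_a-\mathbf I)\mathbf K_a=(\mathbf K_a-\mathbf I)/D_a.\tag{2}$$

A *network* $\mathcal S=(V,\mathcal K,\lambda)$ consists of a set $\mathcal K$ of actions, played at the ticks of independent Poisson clocks of rates $\lambda_a>0$. The *links* of the action $(i,R)$ are the pairs $(i,j)$ with $j\in R$. The links of all the actions form a directed graph $\mathcal G$.

A fixed sensor $o$ records $(w_o(t))_{t\ge0}$. It does not know $N$, and it sees neither the other clocks nor the origin of the packets it receives.

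### B. Assumptions on the actions

We always assume:

**(B)** The graph $\mathcal G$ is strongly connected.

By [1, Theorem 1], this is necessary and sufficient for all the ratios $s_i/w_i$ to converge almost surely to the average, for every initial measurement. The identifiability results use one of two further assumptions.

**(C)** Every link belongs to exactly one action.

**(F)** For every link $(i,j)$, the *unicast* action $(i,\{j\})$ belongs to $\mathcal K$.

In BWGossip, each sensor has one action, whose receivers are all its out-neighbors. So (C) holds. In asynchronous Push-Sum, a sensor sends half of its pair to one random out-neighbor, so both (C) and (F) hold. Finally, suppose that at each tick the links fail independently with probabilities in $(0,1)$, and that the sender applies the BWGossip rule to its surviving links. Then (F) holds.

### C. Notation

A *word* is a finite sequence $\gamma=a_1\cdots a_\ell$ of actions. We put $\mathbf P_\gamma=\mathbf K_{a_1}\cdots\mathbf K_{a_\ell}$ and $\lambda(\gamma)=\lambda_{a_1}\cdots\lambda_{a_\ell}$. The canonical vectors are denoted by $\mathbf e_v$.

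Primes refer to a second network $\mathcal S'$ with observer $o'$. An *isomorphism* is a bijection $\pi:V\to V'$ with $\pi o=o'$ such that $(i,R)\mapsto(\pi i,\pi R)$ maps $\mathcal K$ onto $\mathcal K'$. It *preserves the rates* if $\lambda'_{\pi a}=\lambda_a$ for all $a$.

## III. Mathematical results

### A. Preliminary results

**Lemma 1.** *Let $\gamma$ be a word whose set of senders is $X$, and let $v\notin X$. Suppose that each sensor of $X$ has a directed path to $v$ made of links of actions of $\gamma$. Then the block $(\mathbf P_\gamma)_{XX}$ has spectral radius less than 1. If $X=V\setminus\{v\}$, then $\mathbf P_\gamma^n\to\mathbf 1\mathbf e_v^{\mathrm T}$.*

*Proof.* The rows of $\mathbf P_\gamma$ outside $X$ are those of $\mathbf I$, so $(\mathbf P_\gamma^n)_{XX}=((\mathbf P_\gamma)_{XX})^n$. Since the diagonals are positive, $(\mathbf P_\gamma)_{ij}>0$ when $i=j$ and when $(i,j)$ is a link of an action of $\gamma$. Hence $(\mathbf P_\gamma^N)_{uv}>0$ for all $u\in X$, and all the row sums of $(\mathbf P_\gamma^N)_{XX}$ are less than 1. The last claim follows by row-stochasticity. ∎

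By (B), a word with $X=V\setminus\{v\}$ satisfying these hypotheses exists for every $v$. We say that it *drains into $v$*.

**Lemma 2.** *Under (B), the weight process has a unique stationary law $\mu$ on the simplex $\{\mathbf w\ge0:\mathbf 1^{\mathrm T}\mathbf w=N\}$. Moreover:*

1. *the largest point of the support of $w_o$ under $\mu$ is $N$;*
2. *every proper linear subspace of $\mathbb R^V$ has $\mu$-measure zero;*
3. *starting from $\mathbf w(0)=\mathbf 1$, the time average of $g(w_o(t+t_1),\dots,w_o(t+t_n))$ converges almost surely to its stationary expectation, for all bounded continuous $g$ and all $t_1,\dots,t_n\ge0$.*

The proof is in Appendix A. We call the law of the stationary process $(w_o(t))_{t\ge0}$ the *observation law*. Apply item 3 to rational lags and to a countable determining family of functions $g$. This shows that one trajectory of $w_o$ almost surely determines the observation law. Our task is to show that this law determines the network.

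### B. Construction of the probes

It is convenient to apply rule (1) to vectors instead of numbers. A *run* of a word of length $\ell$ starts from a basis $(f_u(0))_{u\in V}$ of an $N$-dimensional real vector space $W$. It applies (1) at steps $\tau=1,\dots,\ell$ and produces families $(f_u(\tau))_{u\in V}$. By (2), each family is again a basis. The packets are now vectors too. One can think of $f_u(\tau)$ as the weight of $u$, viewed as a linear form in the unknown initial weights.

We will repeatedly use the following direct consequence of (1).

**(∗)** *If all the senders during an interval of steps belong to a set $A$, then $\operatorname{span}\{f_u(\tau):u\in A\}$ is constant during this interval and contains all its packets.*

Let $B_r$ be the set of sensors having a directed path of length at most $r$ to $o$. For each $u\ne o$, fix a *parent* $p(u)$, one step closer to $o$, and an action $a_u=(u,R_u)$ with $p(u)\in R_u$.

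We define words $Z_r$, called *probes*, by induction. The word $Z_0$ is empty. If $B_r\neq V$, write $B_{r+1}\setminus B_r=\{v_1,\dots,v_n\}$, put $v_{k+n}=v_k$, and set

$$Z_{r+1}=Z_r\;a_{v_1}\;Z_r\;a_{v_2}\;Z_r\cdots Z_r\;a_{v_{2n}}\;Z_r.\tag{3}$$

Thus each sensor of the new layer acts twice, and the previous probe is played between any two of these actions. The set of senders of $Z_r$ is $B_r\setminus\{o\}$. We write $Z$ for the last probe, for which $B_r=V$.

In a run of (3), let $\tau_k$ be the step of the $k$-th displayed action, and let $m_k$ be its packet.

**Lemma 3.** *Let $X=B_{r+1}\setminus\{o\}$.*

1. *For $1\le k\le n+1$, the vectors $(f_u(\tau_k-1))_{u\in B_r}$ and $m_k,\dots,m_{k+n-1}$ are together linearly independent.*
2. *For $1\le k\le n$, let $U_u$ be the sum of the packets sent by $u$ during steps $\tau_k,\dots,\tau_{k+n}-1$. The vectors $(U_u)_{u\in X}$ are linearly independent.*
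3. *In a run of any probe $Z_r$, the observed vectors $f_o(\tau)$ span the space $\operatorname{span}\{f_u(0):u\in B_r\}$. In a run of $Z$, they span $W$.*

*Proof.* 1) Let $k\le l<k+n$. During steps $\tau_k,\dots,\tau_l-1$, the senders belong to $A=B_r\cup\{v_k,\dots,v_{l-1}\}$, which does not contain $v_l$. By (∗), $m_l$ is a positive multiple of $f_{v_l}(\tau_k-1)$ plus a combination of the $f_u(\tau_k-1)$ with $u\in A$. The family is therefore triangular.

2) Let $\beta$ be the word played during these steps. Its set of senders is $X$, and each $u\in X$ always plays $a_u$. Hence the increments of the vectors $(f_u)_{u\in X}$ over these steps belong to $\operatorname{span}\{U_u:u\in X\}$. They are obtained from the independent family $(f_u(\tau_k-1))_{u\in X}$ through the matrix $(\mathbf P_\beta)_{XX}-\mathbf I$. This matrix is invertible by Lemma 1 with $v=o$. So the $U_u$ span a space of dimension $|X|$.

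3) The claim is trivial for $Z_0$. Assume it for $Z_r$ and consider a run of $Z_{r+1}$. By (∗) and the induction hypothesis, the observed span contains $f_u(\tau_k-1)$ and $f_u(\tau_k)$ for all $u\in B_r$ and all $k$. Thus it contains
$$m_k=f_{p(v_k)}(\tau_k)-f_{p(v_k)}(\tau_k-1).$$
By item 1, its dimension is at least $|B_{r+1}|$. By (∗), it is contained in $\operatorname{span}\{f_u(0):u\in B_{r+1}\}$. ∎

### C. Analysis of the observation law

In this subsection, $\mathcal S$ and $\mathcal S'$ satisfy (B) and have the same observation law. By Lemma 2, they have the same number $N$ of sensors.

Let $\Lambda$ be the larger of the two total rates $\sum_a\lambda_a$ and $\sum_{a'}\lambda'_{a'}$. If one total is smaller, we bring it up to $\Lambda$ by giving that network an *idle* action, whose matrix is $\mathbf I$. This changes no trajectory. We will see shortly that no idle action is needed.

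For a word $\gamma=a_1\cdots a_\ell$, define the linear map

$$O_\gamma(\mathbf z)=\big(\mathbf z^{\mathrm T}\mathbf e_o,\ \mathbf z^{\mathrm T}\mathbf K_{a_1}\mathbf e_o,\ \dots,\ \mathbf z^{\mathrm T}\mathbf P_\gamma\mathbf e_o\big),\qquad\mathbf z\in\mathbb R^V.$$

Its range $\mathcal E_\gamma\subseteq\mathbb R^{\ell+1}$ encodes the linear relations satisfied by the observations when $\gamma$ is played.

**Lemma 4.** *For every $\ell$ and every linear subspace $\mathcal E$ of $\mathbb R^{\ell+1}$,*

$$\sum_{\gamma:\ \mathcal E_\gamma=\mathcal E}\lambda(\gamma)=\sum_{\gamma':\ \mathcal E'_{\gamma'}=\mathcal E}\lambda'(\gamma'),\tag{4}$$

*where both sums are over words of length $\ell$.*

*Proof.* In the stationary regime, let $y_k$ be the weight of $o$ after the $k$-th tick in the whole network. The tick times form a Poisson process of rate $\Lambda$, independent of $(y_k)$. For $g$ bounded and measurable and $\delta_1,\dots,\delta_\ell\ge0$, we get

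$$
\begin{aligned}
&e^{\Lambda(\delta_1+\dots+\delta_\ell)}\,\mathbb E\,g\big(w_o(0),w_o(\delta_1),\dots,w_o(\delta_1+\dots+\delta_\ell)\big)\\
&\qquad=\sum_{k_1,\dots,k_\ell\ge0}\ \prod_{j=1}^\ell\frac{(\Lambda\delta_j)^{k_j}}{k_j!}\ \mathbb E\,g(y_0,y_{k_1},\dots,y_{k_1+\dots+k_\ell}).
\end{aligned}
$$

The coefficient of $\delta_1\cdots\delta_\ell$ in this power series is $\Lambda^\ell\,\mathbb E\,g(y_0,\dots,y_\ell)$. Hence $\mathbf y=(y_0,\dots,y_\ell)$ has the same law in both networks.

The word $\gamma$ is played with probability $\Lambda^{-\ell}\lambda(\gamma)$, independently of the initial weights. Given $\gamma$, the vector $\mathbf y$ belongs to $\mathcal E_\gamma$. By Lemma 2, it belongs to any fixed proper subspace of $\mathcal E_\gamma$ with probability zero.

Remove from $\mathcal E$ the finitely many spaces $\mathcal E_\gamma$ and $\mathcal E'_{\gamma'}$ that are strictly contained in it. Given $\gamma$, the vector $\mathbf y$ falls in the remaining set with probability 1 if $\mathcal E_\gamma=\mathcal E$, and with probability 0 otherwise. The same holds in $\mathcal S'$, and (4) follows. ∎

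A *matching* of two words $\gamma$ and $\gamma'$ of equal length is a pair of runs $f$ and $f'$ in the same space $W$ such that

$$f_o(\tau)=f'_{o'}(\tau)\quad\text{for all }\tau.$$

Actions played at the same step are said to *face* each other. The restriction of a matching to consecutive steps is again a matching. Two networks with $N$ sensors are *matched* if every word of either network has a matching with some word of the other.

If $\mathcal E_\gamma=\mathcal E'_{\gamma'}$, then $\gamma$ and $\gamma'$ have a matching. Indeed, two linear maps on $N$-dimensional spaces with the same range satisfy $O_\gamma=O'_{\gamma'}\circ\varphi$ for some linear bijection $\varphi:\mathbb R^V\to\mathbb R^{V'}$. It suffices to take for $f_u(0)$ the coordinate forms of $\mathbb R^V$, and for $f'_x(0)$ those of $\mathbb R^{V'}$ composed with $\varphi$.

**Lemma 5.** *There is a constant $C>0$ with the following property. In any matching of a word $Z\beta Z$, the word $\beta'$ facing $\beta$ satisfies $\det\mathbf P'_{\beta'}\ge C\det\mathbf P_\beta$.*

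*Proof.* Let $\mathbf T_1$ and $\mathbf T_2$ express the basis $f'$ in the basis $f$ just before and just after $\beta$. Then $\mathbf P_\beta\mathbf T_2=\mathbf T_1\mathbf P'_{\beta'}$.

By Lemma 3, the vectors observed during the first copy of $Z$ span $W$. Their coordinates in the two bases at the end of this copy depend only on $Z$ and on the word facing it. So this word determines $\mathbf T_1$. Likewise, the word facing the second copy determines $\mathbf T_2$. Both matrices therefore belong to a finite set of invertible matrices that does not depend on $\beta$. Taking determinants gives the result. ∎

**Proposition 1.** *Two networks satisfying (B) and having the same observation law have the same total rate and are matched. If both satisfy (F), the networks obtained by keeping only their unicast actions are matched too.*

*Proof.* By (4), the networks are matched when the idle action is allowed. Suppose that $\mathcal S$ has an idle action, so that $\mathcal S'$ has none. Let $\beta$ consist of $n$ idle actions. Then $\det\mathbf P_\beta=1$, while $\det\mathbf P'_{\beta'}\le2^{-n}$ by (2). This contradicts Lemma 5 for large $n$. By symmetry, neither network has an idle action, which proves the first claim.

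Now let $\gamma$ be a word of unicast actions, and take $\beta=\gamma^n$. Unicast actions have determinant $1/2$, and all others have determinant at most $1/3$. If each copy of $\gamma$ faced at least one action that is not unicast, we would have $\det\mathbf P'_{\beta'}\le(2/3)^n\det\mathbf P_\beta$. This is impossible for large $n$. So some copy of $\gamma$ is matched with a word of unicast actions. Exchanging the networks completes the proof. ∎

### D. Analysis of the matchings

The rest of the argument involves no probability. Its main step shows that a word which produces the same observations as a probe must be a relabeled copy of it.

**Lemma 6.** *Let $\mathcal S$ and $\mathcal S'$ be matched networks satisfying (B) and (C). For every probe $Z_r$, we have $|B_r|=|B'_r|$. Moreover, for every matching of $Z_r$, there is a bijection $\pi:B_r\to B'_r$ with $\pi o=o'$ such that:*

- *(a) $f'_{\pi u}(\tau)=f_u(\tau)$ for all $u\in B_r$ and all $\tau$;*
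- *(b) every occurrence of $a_u$ faces the action of $\mathcal S'$ containing the link $(\pi u,\pi p(u))$.*

*Proof.* We use induction on $r$, for both orders of the two networks simultaneously. For $r=0$, the claim is the definition of a matching.

Assume the claim for $r$, and write $B=B_r$ and $B'=B'_r$. Suppose that $B\ne V$. Then $B'\neq V'$, so both networks have a probe of order $r+1$. Consider any matching of the word (3), and let $x_k$ be the sender facing the $k$-th displayed action.

*Step 1: the displayed actions have the same packets in both runs.* Fix $k$. Put $\tau=\tau_k$ and $R=R_{v_k}$. Let $(x_k,R')$ be the facing action and $m'$ its packet. Let $\pi$ and $\sigma$ be the bijections attached to the copies of $Z_r$ just before and just after this step.

By (a), the families $(f_u)_{u\in B}$ and $(f'_x)_{x\in B'}$ coincide up to order, both at time $\tau-1$ and at time $\tau$. Let $F$ be their common span at time $\tau-1$.

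Since $v_k\notin B$, we have $m_k\notin F$. At time $\tau$, exactly $q=|R\cap B|\ge1$ members of the first family lie outside $F$, and the sum of this family has increased by $qm_k$.

If $x_k$ belonged to $B'$, the second family would stay in $F$. Hence $x_k\notin B'$ and $m'\notin F$. Exactly $|R'\cap B'|$ members of the second family then lie outside $F$, and its sum has increased by $|R'\cap B'|\,m'$. Comparing the two counts and the two sums gives

$$|R'\cap B'|=q,\qquad m'=m_k.$$

In particular, $x_k\in B'_{r+1}\setminus B'$. For $u\in B$, the equality $f_u(\tau)=f'_{\sigma u}(\tau)$ now reads

$$f_u(\tau-1)+\mathbb 1_{\{u\in R\}}\,m_k=f_{\pi^{-1}\sigma u}(\tau-1)+\mathbb 1_{\{\sigma u\in R'\}}\,m_k.$$

By linear independence, $\sigma=\pi$, and $u\in R$ if and only if $\pi u\in R'$. Thus all the copies of $Z_r$ share one bijection $\pi$, and $\pi p(v_k)\in R'$.

*Step 2: the new senders correspond one to one.* Let $1\le k\le n+1$. During steps $\tau_k,\dots,\tau_{k+n-1}$, the senders of the second run belong to $A=B'\cup\{x_k,\dots,x_{k+n-1}\}$. By (∗) and Step 1, the $|B|+n$ independent vectors of Lemma 3, item 1, lie in a space of dimension $|A|$. Since $|B'|=|B|$, the sensors $x_k,\dots,x_{k+n-1}$ are distinct.

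The networks are matched, so a matching of (3) does exist. We conclude that $|B'_{r+1}|\ge|B_{r+1}|$. Exchanging the networks gives equality.

Any $n$ consecutive terms of $(x_k)$ therefore enumerate $B'_{r+1}\setminus B'$, which forces $x_{k+n}=x_k$. We extend $\pi$ to a bijection $B_{r+1}\to B'_{r+1}$ by setting $\pi v_k=x_k$.

For $u\in X=B_{r+1}\setminus\{o\}$, each occurrence of $a_u$ faces an action containing the link $(\pi u,\pi p(u))$. By (C), this is always the same action $(\pi u,R'_u)$. This proves (b).

Moreover, facing actions always have equal packets. For the displayed actions, this is Step 1. Inside a copy of $Z_r$, it follows from (a), because a packet equals the vector that its sender keeps.

*Step 3: the new weights agree.* Fix $k\le n$, put $v=v_k$, and let $U_u$ be as in Lemma 3, item 2. Just after step $\tau_k$, both $v$ and $\pi v$ hold the vector $m_k=U_v$. Neither sends again before step $\tau_{k+n}$. Computing the packet of that step in each run gives

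$$
m_{k+n}=\frac{U_v+\sum_{u\in X\setminus\{v\}}\mathbb 1_{\{v\in R_u\}}U_u}{|R_v|+1}
=\frac{U_v+\sum_{u\in X\setminus\{v\}}\mathbb 1_{\{\pi v\in R'_u\}}U_u}{|R'_v|+1}.
$$

The $U_u$ are linearly independent. Hence $|R_v|=|R'_v|$, and for every $u\in X\setminus\{v\}$, we have $v\in R_u$ if and only if $\pi v\in R'_u$.

The difference $f_v-f'_{\pi v}$ is thus unchanged when another sensor sends, and it is divided by $|R_v|+1$ when $v$ sends. It vanishes at time $\tau_k$, so it vanishes at all times. This proves (a) for the new layer. For $u\in B$, property (a) already holds, since every time belongs to some copy of $Z_r$. ∎

**Proposition 2.** *Let $\mathcal S$ and $\mathcal S'$ be matched networks satisfying (B) and (C). Let*

$$\gamma=Z\,b_1\,Z\,b_2\,Z\cdots Z\,b_l\,Z,\tag{5}$$

*where every action of $\mathcal K$ appears among $b_1,\dots,b_l$. Any word that has a matching with $\gamma$ is of the form $\pi(\gamma)$ for an isomorphism $\pi$. In particular, an isomorphism exists.*

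*Proof.* Let $b'_j$ face $b_j$. Let $\pi$ and $\sigma$ be the bijections $V\to V'$ given by Lemma 6 for the copies of $Z$ before and after this step. Identify $V'$ with $V$ through $\pi$.

The two bases coincide before the step. Hence the equality $f_u=f'_{\sigma u}$ after the step says that column $u$ of $\mathbf K_{b_j}$ equals column $\sigma u$ of $\mathbf K'_{b'_j}$. In each column of an update matrix, the diagonal entry is strictly the largest. Therefore $\sigma=\pi$, and the two matrices are equal, which means that $b'_j=\pi b_j$.

So a single bijection $\pi$ serves for the whole word, and it maps $\mathcal K$ into $\mathcal K'$. Since $\gamma$ has a matching, this shows that $|\mathcal K|\le|\mathcal K'|$. By symmetry, the two sets have the same size, so $\pi$ is an isomorphism. Finally, Lemma 6(b) and (C) show that each $a_u$ in a probe faces $\pi a_u$. ∎

### E. Final results

**Theorem 1.** *Two networks satisfying (B) and (C) have the same observation law if and only if there is an isomorphism between them that preserves the rates. This applies to BWGossip and to asynchronous Push-Sum, on any finite strongly connected directed graph and with arbitrary positive rates.*

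*Proof.* Sufficiency is clear. Conversely, suppose that the laws are equal. By Proposition 1, the networks are matched. Let $\gamma$ be as in (5), with each action $a$ appearing $n_a\ge1$ times among the $b_j$.

By Proposition 2, the words $\gamma'$ with $\mathcal E'_{\gamma'}=\mathcal E_\gamma$ are exactly the words $\pi(\gamma)$, where $\pi$ ranges over the isomorphisms. Distinct isomorphisms give distinct words, because every sensor sends in $\gamma$. The same statement holds for $\mathcal S$ compared with itself, with automorphisms $\phi$ in place of $\pi$.

Put $\zeta_\phi=\lambda(\phi Z)$ and $\zeta'_\pi=\lambda'(\pi Z)$. Equation (4) with $\mathcal E=\mathcal E_\gamma$ becomes

$$\sum_\phi\zeta_\phi\prod_{a\in\mathcal K}(\zeta_\phi\lambda_{\phi a})^{n_a}=\sum_\pi\zeta'_\pi\prod_{a\in\mathcal K}(\zeta'_\pi\lambda'_{\pi a})^{n_a}.$$

This holds for all choices of the $n_a\ge1$. The functions $(n_a)\mapsto\prod_ac_a^{n_a}$ associated with distinct positive vectors $(c_a)$ are linearly independent, and all the coefficients above are positive. The function associated with $\phi=\mathrm{id}$ must therefore appear on the right-hand side.

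So there is an isomorphism $\pi$ for which $\lambda'_{\pi a}/\lambda_a$ does not depend on $a$. The total rates are equal by Proposition 1, so this ratio is 1. ∎

**Theorem 2.** *If two networks satisfying (B) and (F) have the same observation law, then the rooted graphs $(\mathcal G,o)$ and $(\mathcal G',o')$ are isomorphic. This applies to BWGossip with link failures as described in Section II-B, even if the failure probabilities are unknown.*

*Proof.* Keep only the unicast actions. By (F), the resulting networks have the graphs $\mathcal G$ and $\mathcal G'$, and they satisfy (B) and (C). They are matched by Proposition 1, so Proposition 2 provides an isomorphism. ∎

Together with Lemma 2, these theorems give the following statement.

**Corollary 1.** *Among networks satisfying (B) and (C), one infinite trajectory of $w_o$, started from $\mathbf w(0)=\mathbf 1$, almost surely determines the actions, their rates and the position of $o$, up to relabeling. Among networks satisfying (B) and (F), it almost surely determines the rooted graph.*

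## IV. Proposed algorithms

### A. Estimation of the number of sensors

Lemma 2 already identifies $N$, but through a rare event in which $o$ holds almost all the weight. We now extract $N$ from typical fluctuations.

Let $n_o(t)$ be the number of actions played by $o$ up to time $t$. Let $\lambda_o$ be their total rate, which the sensor knows. Put

$$I(t)=\int_0^tw_o(t')\,dt',\qquad\tilde n(t)=n_o(t)-\lambda_ot.$$

For an integer $k\ge1$, cut $[0,k^2]$ into $k$ blocks of length $k$. Denote by $\Delta_j$ the increment of a process over the $j$-th block. The sensor computes

$$\hat w=\frac{I(k^2)}{k^2},\qquad\hat c=\frac1{k^2}\sum_{j=1}^k(\Delta_jI-k\hat w)\,\Delta_j\tilde n.$$

It outputs the integer $\hat N_k$ nearest to $\hat w^2/(\hat w+\hat c)$, or 0 if the denominator vanishes.

The analysis involves the Markov chain on $V$ with generator $\mathbf Q=\sum_a\lambda_a(\mathbf K_a-\mathbf I)$, which is irreducible by (B). Let $\boldsymbol\eta$ be its stationary distribution. Let $h_u$ be its mean hitting time of $o$ from $u$, and put $\theta=\max_uh_u$.

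**Theorem 3.** *Under (B) alone, the limits*

$$\bar w=\lim_{t\to\infty}\frac{\mathbb E\,I(t)}t,\qquad c=\lim_{t\to\infty}\frac{\operatorname{Cov}(I(t),n_o(t))}t$$

*exist, and*

$$N=\frac{\bar w^2}{\bar w+c}.\tag{6}$$

*If the total rate of each sensor is at most $\bar\lambda$, with $\bar\lambda\ge1$, then*

$$\mathbb P[\hat N_k\ne N]\le\frac{136\,\bar\lambda N\theta}{\eta_o\sqrt k}.\tag{7}$$

*Proof.* We have $(\mathbf Q\mathbf h)_u=-1$ for $u\ne o$, and $\boldsymbol\eta^{\mathrm T}\mathbf Q\mathbf h=0$. Hence $\mathbf Q\mathbf h=-\mathbf 1+\mathbf e_o/\eta_o$.

Put $H(t)=\mathbf w(t)^{\mathrm T}\mathbf h$, so that $0\le H\le N\theta$. The drift of $H$ is $w_o/\eta_o-N$. Therefore

$$I(t)=N\eta_ot+\eta_o\big(H(t)-H(0)-M(t)\big),\tag{8}$$

where $M$ is the martingale obtained by compensating the jumps of $H$. Taking expectations gives $\bar w=N\eta_o$.

The martingales $M$ and $\tilde n$ jump together only at actions of $o$, and only these actions contribute to row $o$ of $\mathbf Q$. Their predictable covariation is thus

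$$\langle M,\tilde n\rangle(t)=(\mathbf Q\mathbf h)_o\,I(t)=\frac{1-\eta_o}{\eta_o}\,I(t).\tag{9}$$

Multiply (8) by $\tilde n(t)$ and take expectations. Since $H$ is bounded,

$$\operatorname{Cov}(I(t),n_o(t))=-(1-\eta_o)\,\mathbb E\,I(t)+O(\sqrt t).$$

So $c=-(1-\eta_o)\bar w$. This gives $\bar w+c=\eta_o\bar w=\bar w^2/N$, which is (6). Inequality (7) is proved in Appendix B. ∎

Consider BWGossip with unit rates on a connected undirected graph with degrees $d_i$. Then $\eta_o=(d_o+1)/\sum_i(d_i+1)\ge2/N^2$. The commute time identity gives $\theta\le(N-1)\sum_i(d_i+1)\le N^3$. By (7), an observation time $O(N^{24}\delta^{-4})$ suffices to find $N$ exactly with probability $1-\delta$. We have not tried to optimize this exponent.

### B. Distributed estimation of the sum

Let each sensor compute its own $\hat N_k$ for $k=4,16,64,\dots$, and let $\hat N(t)$ be its latest value. By (7) and the Borel–Cantelli lemma, almost surely $\hat N(t)=N$ for all large $t$. With [1, Theorem 1], we obtain under (B)

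$$\hat N(t)\,\frac{s_o(t)}{w_o(t)}\longrightarrow\sum_{i\in V}x_i(0)\quad\text{almost surely.}$$

The messages are those of the ordinary averaging algorithm, and every sensor starts with weight 1.

### C. Estimation of the graph

**Corollary 2.** *Suppose that the sensor knows that the network runs BWGossip with unit rates on some finite strongly connected directed graph. There is an estimator, based only on its past observations, that almost surely equals the isomorphism class of $(\mathcal G,o)$ at all large times.*

*Proof.* Fix a countable determining family $(g_j)$ of the test functions in Lemma 2, item 3, with $|g_j|\le1$. Let $\hat g_j(t)$ be the time average of $g_j$ over the data available at time $t$, or 0 if its lags exceed $t$.

Among the finitely many strongly connected rooted graphs with $\hat N(t)$ vertices, select one that minimizes $\sum_j2^{-j}|\hat g_j(t)-\mathbb E\,g_j|$. Here the expectation is taken under the observation law of the candidate.

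Eventually $\hat N(t)=N$. The criterion tends to zero for the true graph, by Lemma 2. It tends to a positive limit for every non-isomorphic candidate, by Theorem 1. ∎

## V. Comparison with existing works

### A. Processes observed at one vertex

Benjamini and Lovász [5] asked which global properties of a graph can be deduced from local observation of a random process. Benjamini, Kozma, Lovász, Romik and Tardos [6] studied the return times of a random walk. These determine the eigenvalues whose eigenvectors do not all vanish at the root. However, they do not determine the graph, even among regular graphs [6, Example 2]. The mean dynamics of BWGossip on a regular graph is a lazy random walk, yet Theorem 1 separates all such graphs.

The closest work is that of Benjamini, Helman Tov and Zhukovskii [7] on the noisy voter model. They show that observation at one vertex separates two independent uniformly random graphs with high probability, for almost every noise level. They also show that it does not separate stars observed at their centers.

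Theorem 1 concerns a different process, with a real-valued state. For this process it has no exceptional graph, it covers directed links, and it recovers unknown rates. We are not aware of an earlier result of this kind for a gossip algorithm.

### B. Estimation of the network size

Deterministic anonymous networks cannot compute their size in general [8]. Known remedies include a triggering sensor [1], [2], the propagation of extra random variables [9], and the identification of a specially designed linear iteration [10]. Such dedicated protocols can be much faster than our estimator. Theorem 3 shows that the randomness of the clocks already supplies the missing information, with no change to the messages.

### C. Origin of the tools

The proof of Lemma 2, item 2, follows Furstenberg's classical argument for stationary measures [11]. Inserting a state-revealing word between the actions to be identified is in the spirit of checking experiments for finite automata [12]. Here, however, the observer neither chooses nor sees the input word, and Lemma 6 is needed to certify it. Correlating an output with a compensated Poisson clock is the likelihood ratio method for sensitivities [13].

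## VI. Conclusion

For BWGossip and asynchronous Push-Sum with Poisson clocks on a finite strongly connected graph, the weight of any single sensor determines the whole network. In particular, the absence of identifiers does not hide the topology from a participant who observes exact weights for an unlimited time.

Some restriction on the algorithm is necessary, since doubly stochastic updates keep all the weights equal to 1. Our proof also relies on exact arithmetic and on the occurrence of probes, whose length can be exponential in $N$. We do not know whether the graph can be recovered in polynomial time, or how much information survives rounding errors.

## Appendix A. Proof of Lemma 2

Put $p_a=\lambda_a/\sum_b\lambda_b$. A law $\mu$ is stationary if and only if it is the mixture, with weights $p_a$, of its images under the matrices $\mathbf K_a$. Such a law exists because the simplex is compact and the updates are continuous.

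Drive two initial points of the simplex with the same clocks. Their $\ell^1$ distance never increases. Let $\gamma$ drain into some sensor. Then $\mathbf P_\gamma^N$ has a positive column, so each occurrence of the word $\gamma^N$ contracts this distance by a fixed factor. Almost surely there are infinitely many disjoint occurrences, and the distance tends to zero.

It follows that $\mu$ is unique, and hence that the stationary process is ergodic. Item 3 follows from Birkhoff's theorem, this coupling, and the uniform continuity of $g$ on compact sets.

By Lemma 1, every nonempty closed subset of the simplex that is stable under all the actions contains all the vertices $N\mathbf e_v$. The support of $\mu$ is such a set, which proves item 1.

For item 2, let $k$ be the smallest dimension of a linear subspace of positive measure. Two distinct $k$-dimensional subspaces intersect in a null set. So the largest measure of a $k$-dimensional subspace is attained, and it is attained by a finite family $\mathcal F$ of subspaces.

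We regard these subspaces as sets of row vectors. For $E\in\mathcal F$, stationarity gives

$$\mu(E)=\sum_ap_a\,\mu(E\mathbf K_a^{-1}).$$

By maximality, every $E\mathbf K_a^{-1}$ belongs to $\mathcal F$. Each $\mathbf K_a$ thus permutes $\mathcal F$, and $E\mathbf K_a^n=E$ for some $n\ge1$.

By (2), $\mathbf K_a^n-\mathbf I$ is a positive multiple of $\mathbf K_a-\mathbf I$. Hence $E\mathbf K_a\subseteq E$ for all $a$. The intersection of $E$ with the simplex is then nonempty, closed and stable. It contains all the vertices, so $k=N$. ∎

## Appendix B. Derivation of Eq. (7)

Put $Y=M/(N\theta)$ and $\Phi=H/(N\theta)$, so that $0\le\Phi\le1$. An action with sender $i$ changes $H$ by at most $w_i\theta$ in absolute value, and $\sum_iw_i^2\le N^2$. Hence $Y$ has jumps bounded by 1, and its predictable quadratic variation grows at rate at most $\bar\lambda$. The same is true of $\tilde n$.

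For $|z|\le1$, the process $\exp(zY(t)-z^2\bar\lambda t)$ is therefore a supermartingale. Taking $z=\pm(\bar\lambda k)^{-1/2}$ and using $x^4\le24\cosh x$, we obtain

$$\mathbb E(\Delta_jY)^4\le24e\,(\bar\lambda k)^2.$$

The same bound holds for $\tilde n$.

The variables $\xi_j=\Delta_jY\,\Delta_j\tilde n-\Delta_j\langle Y,\tilde n\rangle$ are martingale differences. Since $|\Delta_j\langle Y,\tilde n\rangle|\le\bar\lambda k$, the Cauchy–Schwarz inequality gives

$$\|\xi_j\|_2\le(\sqrt{24e}+1)\,\bar\lambda k\le10\,\bar\lambda k.$$

Equation (8) reads $I(t)-\bar wt=\bar w\theta\,(\Phi(t)-\Phi(0)-Y(t))$. Thus

$$\|\hat w-\bar w\|_2\le2\bar w\theta\sqrt{\bar\lambda}\,/k.\tag{10}$$

Substituting (8) and (9) into the definition of $\hat c$ yields

$$
\hat c-c=\frac{\bar w\theta}{k^2}\sum_{j=1}^k\Delta_j\Phi\,\Delta_j\tilde n-\frac{\bar w\theta}{k^2}\sum_{j=1}^k\xi_j-(1-\eta_o)(\hat w-\bar w)-\frac{(\hat w-\bar w)\,\tilde n(k^2)}k.
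$$

The $L^1$ norms of these four terms are at most $\bar w\theta$ times

$$\sqrt{\bar\lambda/k},\qquad10\bar\lambda/\sqrt k,\qquad2\sqrt{\bar\lambda}/k,\qquad2\bar\lambda/k,$$

respectively. Together with (10), this gives

$$\mathbb E\big[\,|\hat w-\bar w|+|\hat c-c|\,\big]\le17\,\bar w\theta\bar\lambda/\sqrt k.\tag{11}$$

Suppose that the quantity in brackets is at most $\varepsilon\eta_o\bar w$, where $\varepsilon=1/(8N)$. Then $\hat w=\bar w(1+\varepsilon_1)$ and $\hat w+\hat c=\eta_o\bar w(1+\varepsilon_2)$, with $|\varepsilon_1|,|\varepsilon_2|\le\varepsilon$. Consequently,

$$\left|\frac{\hat w^2}{\hat w+\hat c}-N\right|=N\left|\frac{(1+\varepsilon_1)^2}{1+\varepsilon_2}-1\right|\le N\,\frac{3\varepsilon+\varepsilon^2}{1-\varepsilon}<\frac12,$$

so $\hat N_k=N$. Markov's inequality and (11) now give (7). ∎
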